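# Training Multivariate SVMs in as Few Passes as Conventional SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

The multivariate SVM of Joachims (2005) optimizes measures such as the $F_1$-score, which do not decompose over examples. For $n$ examples of norm at most $R$, regularization parameter $C$ and precision $\epsilon$, let $\kappa=4Cn^2R^2/\epsilon$. Cutting-plane training takes $O(\kappa)$ passes over the data, and smoothing lowers this to about $\sqrt\kappa$ for some measures. We give a randomized algorithm that takes $1+\sqrt{\kappa/n}$ passes, up to logarithmic factors, for every loss computed from the contingency table and for ROCArea. This is the rate of accelerated stochastic methods for the conventional SVM. The contingency tables are enumerated only $\log_2\kappa$ times. The number of passes is optimal up to logarithmic factors when $\sqrt n\le\kappa\le n$.

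## 1. Introduction

Classifiers for retrieval and other unbalanced tasks are usually judged by $F_1$-score, Precision/Recall Break-Even Point (PRBEP) or ROCArea. Joachims (2005) showed that an SVM for such a measure can be trained in polynomial time. His Theorem 2 bounds the number of iterations by

$$\max\left\{\frac{2L}{\epsilon},\ \frac{8Cn^2R^2L}{\epsilon^2}\right\},$$

where $L$ is the largest loss. Each iteration makes a pass over the data and, for a measure like $F_1$, enumerates all $N=O(n^2)$ contingency tables. A conventional SVM, in contrast, can now be trained in about $1+\sqrt{\kappa/n}$ passes, where $\kappa=4Cn^2R^2/\epsilon$ (Shalev-Shwartz & Zhang, 2016). That result relies on the loss being a sum over examples. Is the same rate possible when it is not?

Earlier work follows three lines. The first keeps the search for the most violated constraint. Joachims et al. (2009) and Teo et al. (2010) sharpened the iteration bound to $O(\kappa)$. Faster black-box rates are known when the subgradients lie in a small set (Bullins et al., 2026), but every query still costs a full pass.

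The second line smooths the objective (Nesterov, 2005). Zhang et al. (2011) obtain about $\sqrt\kappa$ passes in this way, which is the closest result to ours. They give efficient iterations for PRBEP and ROCArea and leave the $F_1$-score open.

The third line samples the data. Kar et al. (2014) evaluate the loss on mini-batches, and their bound has an error floor set by the batch size. Variance reduction for bilinear games (Balamurugan & Bach, 2016; Carmon et al., 2019) has no such floor, but each stochastic step needs a proximal update of all $n$ dual variables. Even when that update is cheap, the time matches that of a conventional SVM only for dense data with about $n$ or more features. Related methods for robust optimization either need polynomially many passes in $1/\epsilon$ however large the sample is (Carmon & Hausler, 2022; Mehta et al., 2024), or assume smooth losses and sample every group in every step (Yu et al., 2024).

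This paper answers the question for every loss computed from the contingency table, with no assumption on how the loss depends on the table (Theorem 2). The comparison below omits logarithmic factors.

| Method | Losses | Passes | Further work |
|---|---|---|---|
| Joachims (2005) | any table loss | $\kappa L/\epsilon$ | $N$ and a quadratic program per pass |
| Teo et al. (2010) | any table loss | $\kappa$ | $N$ and a quadratic program per pass |
| Zhang et al. (2011) | PRBEP, ROCArea | $\sqrt\kappa$ | $n$ per pass |
| **This paper** | any table loss | $1+\sqrt{\kappa/n}$ | $N+\sqrt\kappa\min\{\kappa,N\}$ in total |
| | $F_\beta$-score | $1+\sqrt{\kappa/n}$ | $\kappa^{3/2}$ in total |
| | PRBEP, $\mathrm{Prec}_{@k}$ | $1+\sqrt{\kappa/n}$ | $\min\{\kappa,n\sqrt\kappa\}$ in total |

None of these bounds depends on the number of features. Dimension-dependent methods with a logarithmic dependence on $1/\epsilon$ (Lee et al., 2015) are incomparable to them.

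The main new step rewrites the loss near the current solution as a maximum of $O(\kappa)$ sums over examples. This needs many auxiliary thresholds, and we show that all of them together enlarge the Euclidean radius of the problem by only a logarithmic factor.

## 2. Multivariate SVMs and the Cost of Training Them

Let $(\mathbf x_1,y_1),\dots,(\mathbf x_n,y_n)$ be a sample with $\|\mathbf x_i\|\le R$ that contains both labels $\pm1$. The contingency table of a labeling $\bar y'$ is determined by its numbers $b$ of false positives and $c$ of false negatives. Let $\mathcal T$ be the set of admissible pairs $(b,c)$, let $N=|\mathcal T|$, and let $\Delta(b,c)$ be the loss. We include $(0,0)$ in $\mathcal T$ with loss $0$, which encodes that the slack is non-negative. Eliminating the slack from Joachims' quadratic program gives the following problem.

**Optimization Problem 1.** ($\mathrm{SVM}^\Delta_{multi}$)

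$$\min_{\mathbf w}\ P(\mathbf w)=\tfrac12\|\mathbf w\|^2+C\max_{\bar y':\,(b,c)\in\mathcal T}\Big\{\Delta(b,c)+\sum_{i=1}^n(y_i'-y_i)\,\mathbf w\cdot\mathbf x_i\Big\}$$

We call $\mathbf w$ an *$\epsilon$-solution* if $P(\mathbf w)\le\min P+C\epsilon$. This is the accuracy that Joachims' algorithm guarantees.

Suppose each example has at most $s$ non-zero features, so that the dimension is at most $ns$. An *access* takes the inner product of one example with a vector, or adds a multiple of one example to a vector. It costs $O(s)$ time, and $n$ accesses make a *pass*. Real arithmetic, elementary functions and random draws have unit cost, and $\mathcal T$ can be listed with its losses in time $O(N)$. From here on, $\tilde O$ hides only powers of $\log n$.

It is convenient to rescale. Put $u_i=-y_i\mathbf x_i/R$ and $v=2nR\,\mathbf w/\epsilon$, and call $u_i\cdot v$ the *score* of example $i$. Let $T_k^-(v)$ and $T_k^+(v)$ be $1/n$ times the sum of the $k$ largest scores among the negative and the positive examples. Then $P(\mathbf w)/(C\epsilon)$ equals

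$$J(v)=\frac{\|v\|^2}{2\kappa}+f(v),\qquad f(v)=\max_{(b,c)\in\mathcal T}\Big\{\frac{\Delta(b,c)}{\epsilon}+T_b^-(v)+T_c^+(v)\Big\}.$$

Let $v^*$ minimize $J$, with value $J^*$. Our task is to find $v$ with $J(v)\le J^*+1$. Strong convexity gives

$$\|v-v^*\|^2\le2\kappa\,(J(v)-J^*).\tag{1}$$

Since $f$ is 1-Lipschitz, $J(0)\le J^*+\kappa/2$. We may therefore assume $\kappa>2$.

## 3. Threshold Approach to Decomposing Non-Linear Losses

Training proceeds in stages. A stage starts from $v_0$ with $J(v_0)\le J^*+E$, where $1<E\le\kappa/2$, and halves the error bound $E$. Put $\rho=\sqrt{8\kappa E}$, and let $\mathcal B$ be the closed ball of radius $\rho$ around $v_0$. By (1), $\|v^*-v_0\|\le\rho/2$. We repeatedly use that the $k$-th largest score is 1-Lipschitz in $v$ (compare Kar et al., 2014).

**Cells.** Let $h=\lceil nE/(32\rho)\rceil$. Round both entries of every $(b,c)\in\mathcal T$ down to multiples of $h$, and call the resulting pairs $q=(k,l)$ *cells*. Their number is

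$$M\le\min\{N,(1+32\rho/E)^2\}=O(\min\{N,\kappa/E\}).$$

Give each cell the constant

$$D_q=\max_{(b,c)\text{ rounding to }q}\Big\{\frac{\Delta(b,c)}\epsilon+T_b^-(v_0)+T_c^+(v_0)\Big\}-T_k^-(v_0)-T_l^+(v_0).$$

The stage makes no other use of $\Delta$.

**Zones.** The next definitions are made for each class separately, and we drop the superscript $\pm$. A *rank* is a value $k$ that occurs for this class in some cell. Let $t_k(v)$ be the $k$-th largest score in the class, with $t_0=t_1$. The *zone* of rank $k$ is $j=\lfloor t_k(v_0)/\rho\rfloor$. For each zone that occurs, define two subsets of the class and a weight:

$$U_j=\{i:u_i\cdot v_0\ge(j+3)\rho\},\quad W_j=\{i:(j-2)\rho\le u_i\cdot v_0<(j+3)\rho\},\quad p_j=\frac{|W_j|}{n}.$$

Then $p_j>0$, and $0\le k-|U_j|\le|W_j|$ for every rank $k$ of zone $j$. An example lies in at most five windows $W_j$, so the $p_j$ of both classes sum to at most 5.

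**Thresholds.** Each rank gets a threshold variable. Giving each threshold its own coordinate could put the optimum far from the starting point. We instead use the binary-tree representation of prefix sums (see, e.g., Dwork et al., 2010), scaled by the weight of the zone.

Place the ranks of zone $j$, in increasing order, at the leftmost leaves of a smallest complete binary tree. The tree has at most $\ell=1+\lceil\log_2(n+1)\rceil$ levels. Let $\theta$ have one coordinate for every node of every tree, and put

$$\tau_k(\theta)=(j-1)\rho+\frac1{\sqrt{\ell p_j}}\sum_{e\text{ on the path from the root to }k}\theta_e.$$

Note that $\|\nabla\tau_k\|^2\le1/p_j$.

**Smoothing.** Let $\gamma=E/(8(1+\ln M))$ and $H(a)=\max_{0\le\pi\le1}\{\pi a-\gamma\pi^2/2\}$. The function $H$ is convex, piecewise quadratic and $1/\gamma$-smooth. It satisfies $0\le H'\le1$ and $a_+-\gamma/2\le H(a)\le a_+$. For $z=(v,\theta)$, a rank $k$ of zone $j$, and a cell $q=(k,l)$, define

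$$F_k(z)=\frac1n\Big[\sum_{i\in U_j}u_i\cdot v+(k-|U_j|)\,\tau_k(\theta)+\sum_{i\in W_j}H\big(u_i\cdot v-\tau_k(\theta)\big)\Big],$$

$$G_q(z)=D_q+F_k^-(z)+F_l^+(z).$$

**Optimization Problem 2.** (Local model)

$$\min_{z=(v,\theta)}\ Q(z)=\frac{\|v\|^2}{2\kappa}+\gamma\ln\sum_q e^{G_q(z)/\gamma}$$

This problem is smooth, convex and unconstrained. Solving it approximately completes the stage.

**Lemma 1.** *Let $z_0=(v_0,0)$. There is a point $z^\circ$ with $\|z^\circ-z_0\|^2\le368\,\kappa E\ell^2$ such that $Q(v,\theta)\le Q(z^\circ)+E/8$ implies $J(v)\le J^*+E/2$.*

*Proof.* For a rank $k$ of zone $j$, let $n\hat T_k(v)$ be the sum of all scores in $U_j$ and the $k-|U_j|$ largest scores in $W_j$. This function is convex. The threshold formula for a sum of largest entries (Ogryczak & Tamir, 2003) reads

$$n\hat T_k(v)=\min_t\Big[\sum_{i\in U_j}u_i\cdot v+(k-|U_j|)\,t+\sum_{i\in W_j}(u_i\cdot v-t)_+\Big].\tag2$$

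For $v\in\mathcal B$ we have $(j-1)\rho\le t_k(v)<(j+2)\rho$. The scores in $U_j$ are then at least $(j+2)\rho$, and the scores of the class outside $U_j\cup W_j$ are below $(j-1)\rho$. Hence $\hat T_k=T_k$ on $\mathcal B$, and there $t=t_k(v)$ attains the minimum in (2).

Define the convex function

$$\hat J(v)=\frac{\|v\|^2}{2\kappa}+\max_{q=(k,l)}\{D_q+\hat T^-_k(v)+\hat T^+_l(v)\}.$$

If $b$ rounds to $k$, then $n(T_b-T_k)$ is a sum of at most $h-1$ order statistics. On $\mathcal B$, the function $T_b-T_k$ therefore stays within $(h-1)\rho/n\le E/32$ of its value at $v_0$. Adding the two classes gives

$$|\hat J-J|\le E/16\quad\text{on }\mathcal B.\tag3$$

We now construct $z^\circ$. Over the ranks of zone $j$, the sequence $t_k(v^*)-(j-1)\rho$ is non-increasing with values in $[0,3\rho]$. It is thus a non-negative combination of indicators of prefixes, with total weight at most $3\rho$. A prefix is the disjoint union of the leaf sets of at most $\ell$ subtrees. Putting $\sqrt{\ell p_j}$ on their roots realizes its indicator with a vector of norm at most $\ell\sqrt{p_j}$. Hence there is a $\theta^\circ$ with $\tau_k(\theta^\circ)=t_k(v^*)$ for all ranks and

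$$\|\theta^\circ\|^2\le9\rho^2\ell^2\sum_jp_j\le45\rho^2\ell^2.$$

The point $z^\circ=(v^*,\theta^\circ)$ satisfies $\|z^\circ-z_0\|^2\le46\rho^2\ell^2=368\,\kappa E\ell^2$.

By (2) and the bounds on $H$, we have $Q(v,\theta)\ge\hat J(v)-\gamma/2$ everywhere, and $Q(z^\circ)\le\hat J(v^*)+\gamma\ln M$. The hypothesis thus gives $\hat J(v)\le\hat J(v^*)+E/4$. By convexity, this bound holds on the whole segment from $v^*$ to $v$.

By (3), every point $v'$ of the segment that lies in $\mathcal B$ has $J(v')\le J^*+3E/8$. By (1), such a point has $\|v'-v^*\|<\rho/2$ and so is interior to $\mathcal B$. The segment therefore never reaches the boundary of $\mathcal B$, and we may take $v'=v$. □

The model can also be sampled. Write $G=(G_q)_q$ and $\Lambda=25/\gamma$.

**Lemma 2.** *The functions $G_q$ have the following properties.*

*(a) $G_q=\mathbb E_\zeta\, g_{q,\zeta}$, where each $g_{q,\zeta}$ is convex, 5-Lipschitz and $\Lambda$-smooth, and involves at most four examples and $2\ell$ coordinates of $\theta$.*

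*(b) For any $z$ and any weights $\mu$, both $G(z)$ and $\sum_q\mu_q\nabla G_q(z)$ can be computed with $O(n)$ accesses and $\tilde O(n+M)$ further operations.*

*(c) After preprocessing a point $\tilde z$ at the cost in (b), one can draw, for any $z$ and integer $m\ge1$, a vector $\hat G(z)$ with mean $G(z)$ and*
$$\mathbb E\|\hat G(z)-G(z)\|_\infty^2\le25\|z-\tilde z\|^2/m.$$
*A draw takes $\tilde O(m)$ accesses and $\tilde O(m+M)$ further operations.*

*Proof.* (a) Draw $i$ uniformly from all examples and $i'$ uniformly from $W_j$. Then $F_k$ is the mean of the convex function

$$\mathbf 1[i\in U_j]\,u_i\cdot v+\frac{k-|U_j|}{n}\,\tau_k(\theta)+p_jH\big(u_{i'}\cdot v-\tau_k(\theta)\big).$$

Its gradient in $v$ has norm at most 2. Its derivative in $\tau_k$ is a difference of two numbers in $[0,p_j]$, so its gradient in $\theta$ has norm at most $\sqrt{p_j}\le1$. Its smoothness constant is at most $p_j(1+1/p_j)/\gamma\le2/\gamma$. Adding $D_q$ and one such function per class gives Lipschitz constant $2\sqrt5\le5$ and smoothness constant $4/\gamma\le\Lambda$.

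(b) Sort the current scores in every window, and store prefix sums of the scores and of their squares. The windows have total size at most $5n$. Since $H$ has three quadratic pieces, binary search now gives the sums of $H$ and of $H'$ over $W_j$ at any threshold. The sums over the nested sets $U_j$ are prefix sums in the order of the scores at $v_0$. This yields $G(z)$ and the gradient in $\theta$.

For the coefficient of each $u_i$, exchange the roles of scores and thresholds. Let $\omega_k$ be the total weight of the cells that use rank $k$. Sort the thresholds in every zone, and store prefix sums of $\omega_k$ and $\omega_k\tau_k$. Each example then needs $O(1)$ binary searches in its at most five zones, and one prefix sum over the zones with $i\in U_j$.

(c) Let $\tilde z=(\tilde v,\tilde\theta)$. The sorted scores at $\tilde v$ give $G(\tilde v,\theta)$ exactly, for any $\theta$, in time $\tilde O(M)$. Moreover,

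$$G_q(v,\theta)-G_q(\tilde v,\theta)=\frac1n\sum_i\delta_{q,i},\qquad|\delta_{q,i}|\le\|v-\tilde v\|,$$

because each example enters $G_q$ at most once, through a 1-Lipschitz function of its score. Estimate all these averages from one uniform sample of $m'=\lceil m(1+\ln2M)\rceil$ examples, drawn with replacement.

By Hoeffding's inequality, the largest error exceeds $a$ with probability at most $2M\exp(-m'a^2/(2\|v-\tilde v\|^2))$. Integrating shows that its second moment is at most $2(1+\ln 2M)\|v-\tilde v\|^2/m'$. The sample averages are computed as in (b). □

## 4. Efficient Algorithm

It remains to minimize $Q$ with few passes and few updates of the $M$ cell weights. Put

$$\lambda=\max\{1/\kappa,\Lambda/n\},\quad\chi=\Lambda/\lambda,\quad m=\lceil\sqrt{2000\chi}\,\rceil,\quad p=1/m,\quad\eta=1/(1000\Lambda).$$

Since $\Lambda\kappa\ge400$, we have $1\le\chi\le n$. We first treat the better conditioned problem of minimizing $\hat Q(z)=Q(z)+\frac\lambda2\|z-\hat z\|^2$ for a given center $\hat z$. For a distribution $\mu$ on the cells, let

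$$r(z)=\frac{\|v\|^2}{2\kappa}+\frac\lambda2\|z-\hat z\|^2,\quad S(\mu)=\sum_q\mu_q\ln\mu_q,\quad\mathcal L(z,\mu)=r(z)+\mu\cdot G(z)-\gamma S(\mu).$$

Then $\hat Q(z)=\max_\mu\mathcal L(z,\mu)$, and the maximizer is $\mu[z]_q\propto e^{G_q(z)/\gamma}$. Weights are updated by

$$\mathrm{Up}(\nu,g)=\arg\max_\mu\{\mu\cdot g-\gamma S(\mu)-\gamma m\,\mathrm{KL}(\mu\|\nu)\},$$

whose entries are proportional to $(\nu_q^me^{g_q/\gamma})^{1/(m+1)}$.

Algorithm 1 combines several known devices. Gradients are corrected at an anchor point (Johnson & Zhang, 2013), and cells are drawn from a mixture of current and anchor weights (Carmon et al., 2020). The weights take extragradient steps (Nemirovski, 2004). Between these, $z$ takes many cheap steps, as in gradient sliding (Lan, 2016), and their number is geometric (Lei & Jordan, 2017).

---

**Algorithm 1** One epoch for minimizing $\hat Q$.

1. Input: a point $\tilde z$ and positive distributions $\tilde\mu,\nu$.
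2. Preprocess $\tilde z$. Set $\tilde g\leftarrow\sum_q\tilde\mu_q\nabla G_q(\tilde z)$ and $z\leftarrow\tilde z$.
3. Draw an integer uniformly from $\{1,\dots,4m\}$, and run that many of the following *blocks*, with fresh randomness throughout.
   - Set $\mu\leftarrow\mathrm{Up}(\nu,\hat G(z))$, $\pi\leftarrow(\mu+\tilde\mu)/2$ and $z^0\leftarrow z$.
   - Draw $\sigma\ge1$ with $\Pr(\sigma=j)=p(1-p)^{j-1}$.
   - For $j=1,\dots,\sigma$, draw $q\sim\pi$ and $\zeta$, and set
   $$d\leftarrow\tilde g+\big(\mu_q\nabla g_{q,\zeta}(z^{j-1})-\tilde\mu_q\nabla g_{q,\zeta}(\tilde z)\big)/\pi_q,$$
   $$z^j\leftarrow\arg\min_{z'}\Big\{d\cdot z'+r(z')+\frac{(1-p)\|z'-z^{j-1}\|^2+p\|z'-z^0\|^2}{2\eta}\Big\}.$$
   - Set $z\leftarrow z^\sigma$, and then $\nu\leftarrow\mathrm{Up}(\nu,\hat G(z))$.
4. Return $(z,\mu,\nu)$.

---

Let $z^\dagger$ minimize $\hat Q$, and let $\mu^\dagger=\mu[z^\dagger]$. Progress is measured by

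$$A(z)=\mathcal L(z,\mu^\dagger)-\mathcal L(z^\dagger,\mu^\dagger),\qquad B(\mu)=\mathcal L(z^\dagger,\mu^\dagger)-\mathcal L(z^\dagger,\mu)=\gamma\,\mathrm{KL}(\mu\|\mu^\dagger),$$

$$\Gamma(z,\mu,\nu)=A(z)+B(\mu)+\gamma\,\mathrm{KL}(\mu^\dagger\|\nu).$$

Because $\nabla_z\mathcal L(z^\dagger,\mu^\dagger)=0$, the function $A$ is the Bregman divergence of $r+\mu^\dagger\cdot G$ at $z^\dagger$. Strong convexity of $r$, and smoothness and convexity of the $g_{q,\zeta}$, give

$$\frac\lambda2\|z-z^\dagger\|^2\le A(z),\qquad\sum_q\mu_q^\dagger\,\mathbb E\|\nabla g_{q,\zeta}(z)-\nabla g_{q,\zeta}(z^\dagger)\|^2\le2\Lambda A(z).\tag4$$

**Lemma 3.** *The direction $d$ computed at a point $z$ has mean $\sum_q\mu_q\nabla G_q(z)$ and variance at most $24\Lambda\,(A(z)+A(\tilde z)+B(\mu)+B(\tilde\mu))$.*

*Proof.* The mean is immediate. Put $\delta_q=\mathbb E\|\nabla g_{q,\zeta}(z)-\nabla g_{q,\zeta}(\tilde z)\|^2\le100$. The identity $\mu_qa-\tilde\mu_qa'=\pi_q(a-a')+\frac12(\mu_q-\tilde\mu_q)(a+a')$ bounds the variance by

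$$2\sum_q\pi_q\delta_q+50\sum_q\frac{(\mu_q-\tilde\mu_q)^2}{\pi_q}.$$

Let $h_q=\big(\sqrt{\mu_q}-\sqrt{\mu^\dagger_q}\big)^2+\big(\sqrt{\tilde\mu_q}-\sqrt{\mu_q^\dagger}\big)^2$. Then

$$\pi_q\le2\mu^\dagger_q+h_q,\qquad\frac{(\mu_q-\tilde\mu_q)^2}{\pi_q}\le4\big(\sqrt{\mu_q}-\sqrt{\tilde\mu_q}\big)^2\le8h_q.$$

So the variance is at most $4\sum_q\mu_q^\dagger\delta_q+600\sum_qh_q$. By (4), the first sum is at most $4\Lambda(A(z)+A(\tilde z))$. Since KL divergence dominates squared Hellinger distance, the second is at most $(B(\mu)+B(\tilde\mu))/\gamma$. Finally, $600/\gamma=24\Lambda$. □

**Lemma 4.** *The expected value of $\Gamma$ at the output of Algorithm 1 is at most half its value $\Gamma_0$ at the input.*

*Proof.* Condition on the state $(z,\nu)$ before a block, and let $(z^+,\nu^+)$ be the state after it. The iterates are bounded, since $\|d\|\le15$ and $r$ is a strongly convex quadratic. All expectations below are therefore finite.

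*The steps in $z$.* The objective that defines $z^j$ is $1/\eta$-strongly convex. Hence

$$d\cdot(z^j-z^\dagger)+r(z^j)-r(z^\dagger)\le\frac{X_j-(1-p)\|z^j-z^{j-1}\|^2}{2\eta},$$

where

$$X_j=(1-p)\|z^{j-1}-z^\dagger\|^2+p\|z-z^\dagger\|^2-\|z^j-z^\dagger\|^2-p\|z^j-z\|^2.$$

The function $\phi=\mu\cdot G$ is convex and $\Lambda$-smooth, so

$$\phi(z^j)-\phi(z^\dagger)\le\nabla\phi(z^{j-1})\cdot(z^j-z^\dagger)+\tfrac\Lambda2\|z^j-z^{j-1}\|^2.$$

Let $e=\nabla\phi(z^{j-1})-d$. The term $e\cdot(z^{j-1}-z^\dagger)$ has mean zero, and $e\cdot(z^j-z^{j-1})\le2\eta\|e\|^2+\|z^j-z^{j-1}\|^2/(8\eta)$. We add these inequalities and use Lemma 3 together with $\frac1{8\eta}+\frac\Lambda2\le\frac{1-p}{2\eta}$. This gives

$$\mathbb E[\mathcal L(z^j,\mu)-\mathcal L(z^\dagger,\mu)]\le\frac{\mathbb EX_j}{2\eta}+0.048\,\mathbb E[A(z^{j-1})+B(\mu)+\Gamma_0].$$

Regard $(z^j)$ as an infinite sequence independent of $\sigma$, and average over $j=\sigma$. The geometric law gives $\mathbb E\psi(z^{\sigma-1})=p\,\psi(z)+(1-p)\,\mathbb E\psi(z^+)$ for any function $\psi$. Therefore

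$$\begin{aligned}\mathbb E[\mathcal L(z^+,\mu)-\mathcal L(z^\dagger,\mu)]\le{}&\frac{p(2-p)}{2\eta}\,\mathbb E\big[\|z-z^\dagger\|^2-\|z^+-z^\dagger\|^2\big]-\frac p{2\eta}\,\mathbb E\|z^+-z\|^2\\&+0.048\,\mathbb E[A(z)+A(z^+)+B(\mu)+\Gamma_0].\end{aligned}\tag5$$

*The steps in the weights.* If $\nu'=\mathrm{Up}(\nu,g)$, then every distribution $\omega$ satisfies

$$(\omega-\nu')\cdot g-\gamma S(\omega)+\gamma S(\nu')=\gamma m\,[\mathrm{KL}(\omega\|\nu)-\mathrm{KL}(\nu'\|\nu)]-\gamma(m+1)\,\mathrm{KL}(\omega\|\nu').$$

Let $g$ and $g^+$ be the two draws of $\hat G$ in the block. Apply the identity to $\mu=\mathrm{Up}(\nu,g)$ with $\omega=\nu^+$, and to $\nu^+=\mathrm{Up}(\nu,g^+)$ with $\omega=\mu^\dagger$. By Pinsker's inequality,

$$(\nu^+-\mu)\cdot(g^+-g)-\gamma m\,\mathrm{KL}(\nu^+\|\mu)\le\frac{\|g^+-g\|_\infty^2}{2\gamma m}.$$

Add these three relations. Given $\mu$ and $z^+$, the draw $g^+$ has mean $G(z^+)$, so

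$$\mathbb E[\mathcal L(z^+,\mu^\dagger)-\mathcal L(z^+,\mu)]\le\gamma m\,\mathrm{KL}(\mu^\dagger\|\nu)-\gamma(m+1)\,\mathbb E\,\mathrm{KL}(\mu^\dagger\|\nu^+)+\frac{\mathbb E\|g^+-g\|_\infty^2}{2\gamma m}.\tag6$$

Lemma 2 gives

$$\mathbb E\|g^+-g\|^2_\infty\le75\,\mathbb E\Big[\|z^+-z\|^2+\frac{\|z-\tilde z\|^2+\|z^+-\tilde z\|^2}{m}\Big].$$

By (4), the last term of (6) is thus at most

$$\frac{3\Lambda}{2m}\,\mathbb E\|z^+-z\|^2+\frac{6\chi}{m^2}\,\mathbb E[A(z)+A(z^+)+2\Gamma_0].$$

Here $3\Lambda/(2m)\le p/(2\eta)$ and $6\chi/m^2\le0.003$.

*Summation.* Put $V(z,\nu)=\frac{p(2-p)}{2\eta}\|z-z^\dagger\|^2+\gamma m\,\mathrm{KL}(\mu^\dagger\|\nu)$. Let $V_t$ and $\Gamma_t$ be the expected values of $V$ and $\Gamma$ after $t$ blocks. The left sides of (5) and (6) sum to $\mathbb E[A(z^+)+B(\mu)]$. Since $0.054<1/18$, we obtain

$$\Gamma_t\le V_{t-1}-V_t+\tfrac1{18}(\Gamma_{t-1}+\Gamma_t+\Gamma_0).$$

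By (4) and $m^2\ge2000\chi$, we have $V_0\le m\Gamma_0$. Summing over $t$ yields

$$\frac1{4m}\sum_{t=1}^{4m}\Gamma_t\le\frac98\Big(\frac14+\frac1{18}+\frac1{72m}\Big)\Gamma_0\le\frac{\Gamma_0}2.\qquad\square$$

Algorithm 2 places these epochs inside the accelerated proximal point method of Monteiro and Svaiter (2013), in the manner of Lin et al. (2015). Its inner stopping test is evaluated exactly, so randomness affects the running time but not the guarantee.

---

**Algorithm 2** Algorithm for solving the local model.

1. Input: $z_0$ and $K$. Set $z_0'\leftarrow z_0$.
2. For $t=1,\dots,K$:
   - Set $\hat z\leftarrow\big((t-1)z_{t-1}+2z'_{t-1}\big)/(t+1)$ and $(z,\mu,\nu)\leftarrow(\hat z,\mu[\hat z],\mu[\hat z])$.
   - While $\|\nabla Q(z)+\lambda(z-\hat z)\|>\lambda\|z-\hat z\|$, apply Algorithm 1 to $(z,\mu,\nu)$.
   - Set $z_t\leftarrow z$ and $z_t'\leftarrow z'_{t-1}-\frac t{2\lambda}\nabla Q(z_t)$.
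3. Return $z_K$.

---

**Theorem 1.** *Algorithm 2 runs $O(K\log n)$ epochs in expectation. For every point $z^\circ$, its output satisfies*
$$Q(z_K)-Q(z^\circ)\le2\lambda\|z_0-z^\circ\|^2/K^2.$$

*Proof.* Fix one while loop, and let $\delta=\|\hat z-z^\dagger\|$. If $\delta=0$, the loop stops at once. For any two points $z,z'$, put $\mu=\mu[z]$ and $\mu'=\mu[z']$. Pinsker's inequality gives

$$\gamma\|\mu-\mu'\|_1^2\le\gamma\,[\mathrm{KL}(\mu\|\mu')+\mathrm{KL}(\mu'\|\mu)]=(\mu-\mu')\cdot(G(z)-G(z'))\le5\|\mu-\mu'\|_1\|z-z'\|.$$

Thus $\|\mu-\mu'\|_1\le5\|z-z'\|/\gamma$, and the middle expression is at most $\Lambda\|z-z'\|^2$. Since $r$ is $2\lambda$-smooth and $\lambda\le\Lambda$, two facts follow. First, $\nabla\hat Q$ is $4\Lambda$-Lipschitz. Second, the initial value of $\Gamma$ is at most $(\Lambda/2+\lambda+\Lambda)\delta^2\le\frac52\Lambda\delta^2$.

If $\|z-z^\dagger\|\le\delta/(5\chi)$, then $\|\nabla\hat Q(z)\|\le\frac45\lambda\delta\le\lambda\|z-\hat z\|$ and the loop stops. By Lemma 4 and (4), running $j$ epochs without the test gives $\mathbb E\|z-z^\dagger\|^2\le5\chi2^{-j}\delta^2$. By Markov's inequality, the loop runs more than $j$ epochs with probability at most $125\chi^32^{-j}$. As $\chi\le n$, this proves the first claim.

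For the second claim, let $a_t=t/(2\lambda)$, $\alpha_t=a_1+\dots+a_t=t(t+1)/(4\lambda)$ and $g=\nabla Q(z_t)$. The stopping test is equivalent to $g\cdot(z_t-\hat z)\le-\|g\|^2/(2\lambda)$. Define

$$\Phi_t=\alpha_t\big(Q(z_t)-Q(z^\circ)\big)+\tfrac12\|z'_t-z^\circ\|^2.$$

Convexity of $Q$ and the identity $\alpha_t\hat z=\alpha_{t-1}z_{t-1}+a_tz'_{t-1}$ give

$$\Phi_t-\Phi_{t-1}\le\alpha_t\,g\cdot(z_t-\hat z)+\tfrac12a_t^2\|g\|^2\le0,$$

because $\lambda a_t^2\le\alpha_t$. The claim follows from $\Phi_K\le\Phi_0$. □

### 4.1. Losses Computed from the Contingency Table

The complete method starts with $v_0=0$ and $E=\kappa/2$. While $E>1$, it builds the local model, runs Algorithm 2 from $(v_0,0)$ with $K=\lceil77\ell\sqrt{\lambda\kappa}\,\rceil$, replaces $v_0$ by the $v$-part of the output, and halves $E$. It returns $\mathbf w=\epsilon v_0/(2nR)$. The following is our main result.

**Theorem 2.** *For every sample, every set $\mathcal T$ of admissible tables and every loss $\Delta(b,c)$, the method returns an $\epsilon$-solution of $\mathrm{SVM}^\Delta_{multi}$ with probability one. It enumerates $\mathcal T$ at most $\log_2\kappa$ times. Its expected number of passes is*

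$$\tilde O\big(\log\kappa+\sqrt{\kappa/n}\big)=\tilde O\big(\log\kappa+R\sqrt{Cn/\epsilon}\big),$$

*and its expected total running time is*

$$\tilde O\Big((ns+N)\log\kappa+s\sqrt{n\kappa}+\sqrt\kappa\,\min\{\kappa,N\}\Big).$$

*Proof.* For the point $z^\circ$ of Lemma 1, Theorem 1 gives $Q(z_K)-Q(z^\circ)\le736E/77^2<E/8$. By Lemma 1, every stage halves the error bound. After at most $\log_2\kappa$ stages, we have $J(v_0)\le J^*+1$.

To bound the time, we must avoid dense vector operations inside an epoch. Let $(v^\sharp,\theta^\sharp)$ minimize $\tilde g\cdot z+r(z)$, and let $a=1/(1+\eta\lambda+\eta/\kappa)$. A step of Algorithm 1 has the form

$$v^j-v^\sharp=a(1-p)(v^{j-1}-v^\sharp)+ap\,(v^0-v^\sharp)+(\text{a combination of at most four examples}).$$

So $v^j-v^\sharp$ is a positive multiple of $v^0-v^\sharp$ plus a combination of the examples drawn in the current block. Store each of these two parts as a scalar times an array. At the end of the block, merge the second array into the first by revisiting those examples. Treat $\theta$ in the same way. After $O(M)$ preparation per block for drawing cells, a step then costs $O(1)$ accesses and $O(\log n)$ further operations, amortized.

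An epoch has at most $4m$ blocks, and at most $4m^2=O(n)$ steps in expectation. By Lemma 2, the epoch and its stopping test take $\tilde O(n)$ accesses and $\tilde O(ns+mM)$ time in expectation, conditionally on the past. Since $\Lambda=\tilde O(1/E)$,

$$K=\tilde O\big(1+\sqrt{\kappa/(nE)}\big),\qquad Km=\tilde O\big(\sqrt{\lambda\kappa\chi}\big)=\tilde O\big(\sqrt{\kappa/E}\big).$$

Building the model takes one pass, sorting, and one enumeration of $\mathcal T$. By Theorem 1, a stage therefore takes $\tilde O(n+\sqrt{n\kappa/E})$ accesses and time

$$\tilde O\big(N+ns+s\sqrt{n\kappa/E}+M\sqrt{\kappa/E}\big)\tag7$$

in expectation. It remains to use $M=O(\min\{N,\kappa\})$ and to sum over the geometrically decreasing values $E>1$. □

The term $N$ in (7) pays only for finding the cells and their constants $D_q$. For the usual measures it can be removed.

**$F_\beta$-Score.** Let $n_+$ be the number of positive examples, $a=n_+-c$ and $\beta>0$. All tables are admissible, and

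$$\Delta(b,c)=100\Big(1-\frac{(1+\beta^2)a}{a+b+\beta^2n_+}\Big).$$

Put $\psi_c(b)=\Delta(b,c)/\epsilon+T_c^+(v_0)$. For fixed $c$, the sequence $\psi_c(b)+T^-_b(v_0)$ is concave in $b$, so binary search finds a maximizer $b(c)$. Within a cell, the maximum over $b$ is attained at $b(c)$ or at one of the two extreme values of $b$. There are only $O(n)$ candidates $(b(c),c)$ in total.

For the extreme values of $b$, we need the upper envelope of the at most $h$ functions $\psi_c$ whose $c$ rounds to a given rank. For $c\ne c'$, clearing denominators turns $\psi_c(b)=\psi_{c'}(b)$ into a non-trivial equation of degree at most two. The envelope of $h$ continuous functions that meet pairwise at most twice has at most $2h-1$ pieces and can be built in $O(h\log h)$ time (Atallah, 1985). Each cell queries one envelope twice.

All $D_q$ are thus found in time $\tilde O(n+M)$, and the expected training time is

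$$\tilde O\big(ns\log\kappa+s\sqrt{n\kappa}+\kappa^{3/2}\big).$$

**Precision/Recall at $k$ and Break-Even Point.** Apart from $(0,0)$, the admissible tables lie on a line $b-c=\text{const}$. Hence $N=O(n)$ and $M=O(\min\{n,\sqrt\kappa\})$. The expected training time is

$$\tilde O\big(ns\log\kappa+s\sqrt{n\kappa}+\min\{\kappa,n\sqrt\kappa\}\big).$$

### 4.2. ROC Area

For ROCArea, Joachims applies his method to the $n_\times$ pairs of a positive example $i$ and a negative example $j$. The slack is $\sum_{i,j}(1-2\mathbf w\cdot(\mathbf x_i-\mathbf x_j))_+$. Replacing $n$ by $n_\times$ and $R$ by $2R$ in the rescaling gives $\kappa=16Cn_\times^2R^2/\epsilon$ and

$$f(v)=\frac1{n_\times}\sum_{i,j}\Big(\frac{n_\times}\epsilon+\frac{(u_i+u_j)\cdot v}2\Big)_+.$$

This is already a sum, so ordinary variance reduction suffices. We record the case for completeness.

Take a single cell, no $\theta$, and $\gamma=E/8$, and let $G_1$ be $f$ with each hinge replaced by $H$. Then $J-\gamma/2\le Q\le J$, so Lemma 1 holds with $z^\circ=v^*$. A random pair gives Lemma 2(a). Sorting and prefix sums give Lemma 2(b), as in Zhang et al. (2011). The only cell has weight 1, so $\hat G$ is never needed. The proof of Theorem 2 yields an $\epsilon$-solution in expected time $\tilde O(ns\log\kappa+s\sqrt{n\kappa})$, where $n$ still counts examples.

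## 5. $\mathrm{SVM}^\Delta_{multi}$ Must Read the Sample

For the conventional SVM, stochastic subgradient descent needs only about $\kappa$ accesses, which can be far less than one pass (Shalev-Shwartz et al., 2007). The next theorem rules this out for general table losses. It shows that neither the $n$ accesses nor the term $N$ in Theorem 2 can be avoided.

**Theorem 3.** *Let all tables be admissible. Consider any algorithm that returns an $\epsilon$-solution with probability at least $2/3$ on every input.*

*(a) If $\kappa>32$, then on some input it reads at least $N/6$ values of $\Delta$ in expectation.*

*(b) If $\kappa\ge\sqrt n$, then on some input it reads $\Omega(n)$ examples in expectation.*

*Proof.* Both constructions have a single feature.

(a) Let all $u_i=1$. For $\Delta\equiv0$ we have $v^*=0$. Now set $\Delta/\epsilon=2\kappa$ on one of the at least $N/2$ tables with $b+c\ge n/2$. Then $v^*=-\kappa(b+c)/n\le-\kappa/2$. By (1) and $\kappa>32$, the two inputs have no common solution. On input $\Delta\equiv0$, the algorithm must therefore read each of these tables with probability at least $1/3$.

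(b) Let the $u_i\in\{\frac12,1\}$ have mean $\bar u$. Set $\Delta/\epsilon=\kappa/8$ on the table with $b+c=n$, and $\Delta=0$ elsewhere. Then $f(v)=\max\{0,\kappa/8+\bar uv\}$. At $v=-\kappa/(8\bar u)$, the left derivative of $J$ is at most $-1/8$ and the right derivative is at least $1/4$. This point is therefore $v^*$, and every solution lies within distance 8 of it.

We have $|v^*+\kappa/6|\ge\frac\kappa6|\bar u-\frac34|$. So a solution reveals the sign of $\bar u-\frac34$ whenever $|\bar u-\frac34|>48/\sqrt n$.

For large $n$, draw the $u_i$ independently with expectation $\frac34+52/\sqrt n$, or else with expectation $\frac34-52/\sqrt n$. By Chebyshev's inequality, $\bar u$ is within $3/\sqrt n$ of its expectation with probability at least $0.99$. Suppose the algorithm reads at most $t$ examples in expectation on every input, and stop it after $20t$ reads. It still identifies the distribution with probability at least $0.6$. Each example contributes $O(1/n)$ to the KL divergence between the two cases, so Pinsker's inequality forces $t=\Omega(n)$. □

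## 6. Conclusions

Multivariate SVMs for arbitrary contingency-table losses and for ROCArea can be trained in $1+\sqrt{\kappa/n}$ passes, up to logarithmic factors and independently of the size of the loss. For table losses and $\sqrt n\le\kappa\le n$, this number is optimal up to such factors. If in addition the classes have comparable sizes and all tables are admissible, the total time is nearly linear in $ns+N$, the size of the input.

The results are theoretical, and we have not tuned the constants. It remains open whether $\sqrt{\kappa/n}$ passes are necessary for $\kappa>n$, and whether the additive term $\sqrt\kappa\min\{\kappa,N\}$ can be removed.
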